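# Hardness of Adaptive Estimation by Rectangular Partitions on Lattices of Large Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regressogram chooses a rectangular partition from the data and averages the observations in each block. For signals with $k$ rectangular pieces on a lattice of $N$ points in dimension $d\ge3$, the Optimal Regression Tree is a polynomial time regressogram with risk $O(k^{(d+1)/3}\log N/N)$. The minimax risk is $O(k\log N/N)$. We show that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, an exponent growing polynomially with $d$ cannot be avoided by any efficient choice of partition. There is an absolute constant $\gamma>0$ such that, for every sufficiently large fixed $d$, it is NP-hard to distinguish fully observed binary arrays with at most $k$ pieces from arrays that need more than $k^{d^\gamma}$. Under the same complexity assumption, no polynomial time regressogram in these dimensions has risk $k^{d^\gamma}\operatorname{polylog}(N)/N$. We also give a lower bound for uniform random design. Estimators that are not built on a partition, such as wavelet thresholding, are outside the scope of these bounds.

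*Keywords and phrases:* optimal decision trees, regressograms, computational lower bounds, subcube partitions.

## 1. Introduction

Many regression methods divide the domain into rectangles and fit a constant on each. The statistical theory is simplest when the partition minimizes a penalized least squares criterion, but a search over all partitions appears to be out of reach. The usual remedy is to search a smaller family. Donoho (1997) used recursive dyadic partitions. Chatterjee and Goswami (2021) used all decision trees and called the resulting estimator the Optimal Regression Tree (ORT).

Chatterjee and Goswami asked for a polynomial time estimator with risk $O(\sigma^2k\log N/N)$ on every signal with $k$ rectangular pieces, in every dimension. ORT achieves this in the plane, where any partition can be refined into a tree with at most twice as many blocks (Berman et al., 2002). For $d\geq3$ the refinement theorem of Hershberger et al. (2005) gives $O(k^{(d+1)/3})$ blocks, and trees do lose a power of $k$. One might hope that a better family of partitions, or an approximate search over all of them, would remove the loss.

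**Q:** *Can a partition be chosen in polynomial time so that the risk is nearly linear in $k$, or at least bounded by a power of $k$ that does not depend on the dimension?*

We answer this in the negative, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$. The results below hold for every sufficiently large fixed $d$.

- **Approximating the minimal partition.** Even for a noiseless binary array given in full, one cannot efficiently find a partition into $k^{d^\gamma}$ constant pieces when one into $k$ pieces exists (Theorem 2.1).
- **Lattice design.** Every efficient regressogram needs an exponent of at least $d^\gamma$ on $k$ in its risk bound (Theorem 3.1). The best possible exponent is therefore $d^{\Theta(1)}$.
- **Uniform random design.** Given $\varepsilon>0$, let $d$ be large in terms of $\varepsilon$. With $s$ observations and signals having $s^\varepsilon$ pieces, no efficient regressogram has risk $s^{-\varepsilon}$ (Theorem 3.2). This is so even without noise, when exhaustive search attains $O(s^{-1+\varepsilon}\log s)$.

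### 1.1. Problem setting and definitions

Write $[n]=\{1,\dots,n\}$, $L_{d,n}=[n]^d$ and $N=n^d$. We observe $y=\theta^*+\sigma Z$, where $\theta^*\in\mathbb R^{L_{d,n}}$ and $Z$ has independent standard Gaussian entries. The risk of an estimator is
$$\mathrm{MSE}(\hat\theta,\theta^*)=\frac1N\,\mathbb E\|\hat\theta-\theta^*\|^2 .$$

A *rectangle* is a product of $d$ integer intervals. For a partition $\Pi$ of $L_{d,n}$ into rectangles, $|\Pi|$ is its number of blocks and $\Pi y$ is the array of block averages of $y$. Let $k_{\rm all}(\theta)$ be the least $|\Pi|$ with $\Pi\theta=\theta$.

### 1.2. Description of estimators

A *regressogram* is an estimator $\hat\theta=\hat\Pi y$, where $\hat\Pi$ may depend on the data in any way. It is *efficient* if a randomized algorithm lists the blocks of $\hat\Pi$ in time polynomial in the sample size. The dimension is fixed, and the degree of the polynomial may depend on it arbitrarily.

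Dyadic CART and ORT are efficient regressograms. The minimizer of
$$\|y-\Pi y\|^2+\lambda|\Pi| \tag{1.1}$$
over all partitions also gives a regressogram. With $\lambda$ a suitable multiple of $\sigma^2\log N$, its risk is $O(\sigma^2k_{\rm all}(\theta^*)\log N/N)$ (Chatterjee and Goswami, 2021, Theorem 2.1).

Algorithms read polynomially many bits of each observation. These bits can be simulated with exponentially small error in total variation, and our tests have room for rounding errors. We do not mention precision again.

### 1.3. Closely related works

Exact minimization is NP-hard for partitions of three dimensional orthogonal polyhedra (Dielissen and Kaldewaij, 1991) and for planar partitions under least squares type criteria (Muthukrishnan et al., 1999). Such results need not have statistical consequences, as the success of ORT in the plane shows. If rectangles may overlap, greedy covering loses only a logarithmic factor; see Allender et al. (2008) for hardness of covering on the Boolean cube. We know of no published result that rules out efficiently finding a partition of size $k_{\rm all}(\theta)^2$ for a fully observed array.

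Hardness results for learning with a prescribed type of hypothesis go back to Pitt and Valiant (1988). They usually encode a hard instance in the choice of design points. Here the design is the whole lattice, so the signal must be specified everywhere and both of its level sets must have small partitions.

Separations between decision trees and subcube partitions are known in query complexity (Göös et al., 2018; Ambainis et al., 2016; see also Pabbaraju, 2026). They limit trees, but not other efficiently computed partitions. We borrow several devices from this literature and credit them where they are used.

One earlier guarantee may seem to conflict with ours. Diakonikolas et al. (2020) state a risk bound for an efficient estimator with $k\operatorname{polylog}N$ pieces. Their Lemma 2.3 splits each true block into dyadic rectangles and treats the result as hierarchical. For $d\geq3$ such a partition need not be hierarchical, by the lower bound of Hershberger et al. (2005). Their guarantee should therefore be read relative to partitions compatible with their tree.

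Sections 2 and 3 state the results and Section 4 discusses their scope. The proofs are in Section 5, and two auxiliary lemmas are in Section 6.

## 2. Hardness of approximating the minimal partition

**Theorem 2.1.** *There are absolute constants $\gamma>0$ and $d_0$, with $d_0^\gamma\geq3$, such that the following holds. Fix $d\ge d_0$ and put $\beta=2d^\gamma$. Given all entries of an array $\theta\in\{0,1\}^{L_{d,n}}$ and an integer $k$ with $n\le k\le(N/n)^{1/\beta}$, it is NP-hard to distinguish between these two cases:*

*(a) $k_{\rm all}(\theta)\le k$;*

*(b) every union of at most $k^\beta$ pairwise disjoint rectangles differs from $\{\theta=1\}$ at more than $N/\sqrt n$ points.*

We record two consequences.

- Case (b) is stable under estimation error. Suppose that it holds and that $\theta'$ is constant on the blocks of $\Pi$. Each point where $\{\theta'>1/2\}$ and $\{\theta=1\}$ differ contributes at least $1/4$ to the squared distance. Hence
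$$\|\theta'-\theta\|^2\le \frac N{4\sqrt n}\quad\Longrightarrow\quad \theta'>\tfrac12\text{ on more than }k^\beta\text{ blocks of }\Pi. \tag{2.1}$$
- Take $y=\theta$, $\lambda=1$ and $n\ge16$. The minimum of (1.1) is at most $k$ in case (a) and at least $k^\beta$ in case (b). Chatterjee and Goswami suspected that this minimization is hard. In large fixed dimension it is hard even up to a large power of the optimal value.

## 3. Risk lower bounds for efficient regressograms

### 3.1. Lattice design

**Theorem 3.1.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Fix $d\ge d_0$ and let $\sigma=1$. There is no efficient regressogram that satisfies, for some constant $C$,*
$$\mathrm{MSE}(\hat\theta,\theta^*)\le C\,\frac{k_{\rm all}(\theta^*)^{d^\gamma}(\log N)^C}{N}\qquad\text{for all }n\ge2\text{ and all }\theta^*\in\{0,1\}^{L_{d,n}}.$$

- Let $e(d)$ be the infimum of the exponents of $k_{\rm all}(\theta^*)$ that efficient regressograms can attain in such a bound. Under the assumptions of the theorem,
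$$d^\gamma\le e(d)\le (d+1)/3.$$
The upper bound comes from ORT. Without the restriction on running time, exponent $1$ is attained.
- The theorem does not restrict the number of blocks, and the same data may be used to choose the partition and to compute the averages. An algorithm could try to choose blocks on which the noise cancels. Lemma 6.2 shows that this gains at most a factor $O_d(n^2)$, however large $d$ is.

### 3.2. Uniform random design

Now draw $s$ independent uniform points of $L_{d,n}$, where $n\le s$. Observe $\theta^*$ at these points with independent Gaussian noise of a fixed level $\sigma\geq0$. A regressogram averages the observations in each block and, as is customary, predicts $0$ on blocks with no observations. The MSE is still computed over the whole lattice.

**Theorem 3.2.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Fix a rational $\sigma\ge0$, a number $0<\varepsilon<1$, and $d\ge d_0$ with $d^\gamma\ge1/\varepsilon$. No efficient regressogram has $\mathrm{MSE}\le s^{-\varepsilon}$ for all large $s$, all $n\le s$ and all $\theta^*\in\{0,1\}^{L_{d,n}}$ with $k_{\rm all}(\theta^*)\le s^\varepsilon$.*

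For comparison, let $\sigma=0$ and use a smallest partition consistent with the data. The resulting estimate is a binary array with at most $s^\varepsilon$ pieces that fits every observation. A union bound over such arrays gives risk $O_d(s^{-1+\varepsilon}\log s)$. Among regressograms, the requirement of efficiency thus turns an almost parametric rate into an arbitrarily slow polynomial one.

## 4. Discussion

The obstruction lies in finding disjoint blocks, and the theorems do not apply to all estimators. For example, when $n$ is a power of two, the indicator of a rectangle has $O_d(\log^d n)$ nonzero tensor Haar coefficients. Thresholding these coefficients gives risk $O_d(\sigma^2k_{\rm all}(\theta^*)(\log N)^{d+1}/N)$, by the oracle inequality of Donoho and Johnstone (1994). Our results say that, in large dimension and under the stated assumption, no efficient regressogram comes close to this.

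The constants produced by the proof are poor: $\gamma$ is small and $d_0$ is large. We make no claim about small dimensions, and we do not determine the exact order of $e(d)$.

## 5. Proofs

A *flat* in $\Sigma^d$, where $\Sigma$ is a finite alphabet, is a set obtained by fixing the symbols at some of the coordinates. Its *width* is the number of fixed coordinates. Two flats are disjoint exactly when they fix different symbols at a common coordinate.

If an array is repeated $M$ times in every direction, a flat of width $w$ becomes $M^w$ rectangles. A ratio of widths therefore becomes an exponent. We obtain a large ratio in two steps. Section 5.1 proves that a certain game is hard. Section 5.2 turns the players of this game into overlapping flats, where one flat of each overlapping pair must give up the intersection.

### 5.1. A hard game

A *game of size $K$* consists of the following.

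- Two disjoint sets of *channels* $\mathcal C_0,\mathcal C_1$, with at most $K$ channels in all.
- Two disjoint finite sets of *players* $X_0,X_1$, called the two *sides*, with probability distributions $\mu_0,\mu_1$.
- For each $x\in X_t$, a *menu* $I_x\subseteq\mathcal C_t$, a *signature* $T_x\subseteq\mathcal C_{1-t}$, and an *address*. The address assigns symbols to some of $K$ given variables.

The numbers of players and symbols are not bounded in terms of $K$. Two players on opposite sides are *adjacent* if their addresses agree on every variable that both assign. Lists $A_x\subseteq I_x$ and $A_{x'}\subseteq I_{x'}$ *resolve* such a pair if
$$A_x\cap T_{x'}\ne\emptyset\quad\text{or}\quad A_{x'}\cap T_x\ne\emptyset .$$

The game is *solvable* if lists of size one can resolve all adjacent pairs. It is *$\Lambda$-resistant* if the following holds. Whenever we discard sets $B_t\subseteq X_t$ with $\mu_0(B_0)+\mu_1(B_1)\le1/4$ and give the remaining players lists of size at most $\Lambda$, some adjacent pair of remaining players is unresolved.

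**Proposition 5.1.** *There is an absolute constant $c$ such that, for each fixed integer $\Lambda\ge2$, there is $K\le\Lambda^c$ for which it is NP-hard to distinguish solvable games of size $K$ from $\Lambda$-resistant ones.*

We reduce from Label Cover. An instance is a bipartite multigraph $(U,V,E)$ with a map $\pi_e:[r]\to[r]$ on each edge. A labeling $\ell$ of the vertices satisfies $e=uv$ if $\pi_e(\ell(u))=\ell(v)$. We use the following consequence of Arora et al. (1998) and Raz (1998).

> There is an absolute constant $c_0$ such that, for every $0<\eta<1/2$ and some $r\le\eta^{-c_0}$, it is NP-hard to distinguish instances in which some labeling satisfies all edges from instances in which every labeling satisfies at most an $\eta$ fraction.

Condition (5.1) below adapts the set cover gadget of Lund and Yannakakis (1994). Random menus prevent a player from knowing which part of its signature matters. This use of indexing follows Raz and McKenzie (1999).

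**Proof.** Take $\eta=1/(3\Lambda^2)$, $q=128(r+7)$ and $D=16r^2$. Let $\mathcal C_0$ and $\mathcal C_1$ be disjoint copies of $[r]\times[q]$. For $i\in[q]^r$ define the *transversal* $I(i)=\{(\ell,i_\ell):\ell\in[r]\}$.

*The players.* A player in $X_0$ is a tuple $x=(u,e_1,\dots,e_D,i,T)$. Here $u\in U$, each $e_b$ is an edge at $u$, $i\in[q]^r$ and $T\subseteq\mathcal C_1$. Its menu is $I(i)$ and its signature is $T$.

A player in $X_1$ is a tuple $x'=(v,b,i',T')$ with $v\in V$, $b\in[D]$, $i'\in[q]^r$ and $T'\subseteq\mathcal C_0$. Its menu is $I(i')$ and its signature is $T'$.

Under $\mu_0$ and $\mu_1$, the vertex is drawn proportionally to its degree. Given the vertex, all other entries are independent and uniform.

*The addresses.* We arrange that $x$ and $x'$ are adjacent exactly when $e_b$ ends at $v$ and, writing $\pi=\pi_{e_b}$,
$$(\ell,i_\ell)\in T'\quad\text{or}\quad(\pi(\ell),i'_{\pi(\ell)})\in T\qquad\text{for every }\ell\in[r]. \tag{5.1}$$

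For the first condition use $D$ variables. Player $x$ assigns them the endpoints in $V$ of $e_1,\dots,e_D$. Player $x'$ assigns $v$ to the $b$th one.

For (5.1) use one variable for each $(a,\ell,\ell',j,j')\in[D]\times[r]^2\times[q]^2$.

- Player $x$ assigns it $0$ if $\pi_{e_a}(\ell)=\ell'$, $i_\ell=j$ and $(\ell',j')\notin T$.
- Player $x'$ assigns it $1$ if $a=b$, $i'_{\ell'}=j'$ and $(\ell,j)\notin T'$.

Otherwise the variable is unassigned. A disagreement occurs exactly when (5.1) fails. The game has size $K=D+Dr^2q^2=\Lambda^{O(1)}$. For fixed $\Lambda$ it can be written down in polynomial time.

*Satisfiable instances.* Give each player the channel of its menu indexed by the label of its vertex. By (5.1), every adjacent pair is resolved.

*Instances of value at most $\eta$.* Suppose that the game is not $\Lambda$-resistant. Fix discarded sets and lists that witness this. Regard each list as a subset of $[r]$, and give discarded players the empty list.

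The *status* of a player records whether it is discarded and, if it is not, its list. There are at most $2^{r+1}$ statuses. Let $\mathcal F(x)$ be the family of signatures that can replace the signature of $x$ without changing its status.

Draw $x\sim\mu_0$. Draw $b,i',T'$ independently and uniformly, and let $v$ be the endpoint of $e_b$ in $V$. Then $x'=(v,b,i',T')$ has law $\mu_1$. Moreover, $i'$ is independent of $x$, and $i$ is independent of $x'$.

The signature of $x$ is uniform given its other entries. So, with probability at least $31/32$, the family $\mathcal F(x)$ contains at least a $2^{-r-6}$ fraction of all signatures. By Lemma 6.1, $\mathcal F(x)$ therefore shatters $I(i')$ with probability at least $15/16$. The same holds for $\mathcal F(x')$ and $I(i)$. Thus, with probability at least $1-\frac14-\frac18=\frac58$, neither player is discarded and both transversals are shattered.

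On this event $\pi(A_x)\cap A_{x'}\neq\emptyset$. Suppose otherwise. By shattering, we can choose $\tilde T\in\mathcal F(x)$ and $\tilde T'\in\mathcal F(x')$ such that
$$(\ell',i'_{\ell'})\in\tilde T\iff\ell'\notin A_{x'},\qquad(\ell,i_\ell)\in\tilde T'\iff\ell\notin A_x .$$
The two players with these new signatures are not discarded and have the same lists as before. They satisfy (5.1), since every $\ell$ has $\ell\notin A_x$ or $\pi(\ell)\notin A_{x'}$. They are therefore adjacent and unresolved, which is a contradiction. We have shown that
$$\mathbb P\big(\pi_{e_b}(A_x)\cap A_{x'}\ne\emptyset\big)\ge5/8. \tag{5.2}$$

For an edge $e$ ending at $v$, put
$$\phi_b(e,\ell)=\mathbb P_{i',T'}\big(\pi_e(\ell)\in A_{(v,b,i',T')}\big).$$
Let $\bar\phi(u,\ell)$ be its average over $b$ and over the edges $e$ at $u$. Given $u$, the quantity $D^{-1}\sum_b\phi_b(e_b,\ell)$ has mean $\bar\phi(u,\ell)$ and variance at most $1/(4D)$. Hence (5.2) gives
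$$\frac58\le\mathbb E\sum_{\ell\in A_x}\frac1D\sum_{b=1}^D\phi_b(e_b,\ell)\le\Lambda\,\mathbb E\max_\ell\bar\phi(u,\ell)+\frac r{2\sqrt D}.$$
The last term is $1/8$, so $\mathbb E\max_\ell\bar\phi(u,\ell)\ge1/(2\Lambda)$.

Label each $u$ by a maximizer of $\bar\phi(u,\cdot)$. For each $v$, draw $b,i',T'$ uniformly and choose a uniform element of $A_{(v,b,i',T')}$, or any label if this list is empty. The expected fraction of satisfied edges is at least $1/(2\Lambda^2)>\eta$. This contradiction proves resistance. ∎

### 5.2. From games to partitions into flats

**Proposition 5.2.** *Fix $K$ and $\Lambda$, and put $h=512K^2\Lambda$ and $G=8Kh$. From a game of size $K$ one can construct in polynomial time an alphabet $\Sigma$ and a set $H\subseteq\Sigma^{d'}$, with $h^2\le d'\le5Kh^2$, having the following properties.*

*(i) If the game is solvable, then $H$ has a partition into flats of width at most $4G$.*

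*(ii) If the game is $\Lambda$-resistant, then there is a distribution $\nu$ on $H$ such that, in every partition of $H$ into flats, the flat containing a $\nu$-random point has expected width greater than $\Lambda G/32$.*

The keys defined below are a variant of the pointer certificates of Göös et al. (2018). They make flats disjoint at small cost, while their absence is expensive to detect. That a union of two families of disjoint flats can be hard to partition was shown by Göös et al. (2022).

**Proof.** *Coordinates.* The coordinates are grouped into *cores* and *arrays*.

A core is an $h\times h$ table of coordinates. There is one core for each address variable, one for each channel, and one *identity core* for each side. This makes at most $4K$ cores.

Each channel $c$ also has $\Lambda$ arrays of $G$ coordinates. We denote these coordinates by $(c,\rho,a)$, with $\rho\in[\Lambda]$ and $a\in[G]$. Thus $h^2\le d'\le4Kh^2+K\Lambda G\le5Kh^2$.

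*Keys.* A *key* in a core is determined by a row $j\in[h]$, a vector $z\in[h]^h$ and a *message*. It fixes $2h-1$ coordinates:

- the entry $(i,z_i)$ is $1$ for each $i\ne j$;
- the entry $(j,z_j)$ is the symbol $(z,\text{message})$, called a *flag*;
- all other entries of row $j$ are $0$.

Distinct keys in one core contradict each other. If their rows $j$ differ, one places a $1$ in a row where the other allows none. If their rows agree, they fill that row differently.

*Terms.* A *term* of a player $x$ is a flat built as follows. Choose $\rho_c\in[\Lambda]$ for each $c\in I_x\cup T_x$, and $a_c\in[G]$ for each $c\in T_x$. Then choose the following keys, each with arbitrary $j$ and $z$:

- in the identity core of the side of $x$, a key with message $(x,(a_c)_{c\in T_x})$;
- in the core of each variable assigned by the address of $x$, a key whose message is the assigned symbol;
- in the core of each channel $c\in I_x\cup T_x$, a key with message $\rho_c$.

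These are the cores *used* by $x$. The list of all choices made is the *name* of the term. The term fixes the entries prescribed by its keys. It also fixes each coordinate $(c,\rho_c,a_c)$, $c\in T_x$, to be its name. Its width is at most $4K(2h-1)+K\le G$.

Let $\Sigma$ consist of $0$, $1$, the flags and the names. Let $H$ be the union of all terms. For fixed $K$ and $\Lambda$, both can be listed in polynomial time.

Distinct terms on the same side are disjoint. Indeed, if their identity keys agree, then they have the same player and the same $a_c$, so they must differ in another key. If terms on opposite sides intersect, then their players are adjacent, and they have the same $\rho_c$ for every channel whose core they both use.

*Proof of (i).* Let the lists $\{c_x\}$ solve the game. Say that a term of $x$ *watches* the array $(c_x,\rho_{c_x},\cdot)$. Of any two intersecting terms, at least one watches an array in which the other writes its name. Choose one such term and say that it *yields* to the other.

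Let $\tau^\circ$ be the term $\tau$ minus all terms to which it yields. A point lies in at most one term from each side, so the sets $\tau^\circ$ partition $H$.

For a point of $\tau$, we decide membership in $\tau^\circ$ by an elimination procedure of the kind used by Ambainis et al. (2017).

1. Read the watched array. The *candidates* are the terms named there to which $\tau$ yields. There are at most $G$ of them, and they include any removed term that contains the point.
2. While two candidates remain, read a coordinate on which they contradict each other. Discard those that disagree with the symbol found.
3. If a candidate remains, read its fixed coordinates.

Each step reads at most $G$ coordinates in total. Counting also the coordinates fixed by $\tau$, the accepting leaves of this procedure partition $\tau^\circ$ into flats of width at most $4G$.

*Proof of (ii).* Let $\omega$ consist of independent uniform choices of $(j,z)$ for every core and of $(\rho_c,a_c)$ for every channel. These choices single out one *site* in each core, namely $(j,z_j)$, and one site for each channel, namely $(c,\rho_c,a_c)$. The *background* is the point with a $1$ at every entry $(i,z_i)$ of every core, and $0$ elsewhere.

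For a player $x$, form its term with the choices in $\omega$. Let $p(x,\omega)\in H$ be the background overwritten by this term. It differs from the background exactly at the sites of the cores used by $x$ and the sites of the channels in $T_x$. Let $\nu$ be the law of $p(x,\omega)$ when $x\sim(\mu_0+\mu_1)/2$ is independent of $\omega$.

Fix a partition of $H$ into flats. Let $S=S(x,\omega)$ be the set of coordinates fixed by the flat containing $p(x,\omega)$. Suppose, for a contradiction, that
$$\mathbb E|S|\le\Lambda G/32. \tag{5.3}$$

Let $A_x$ be the set of channels in $I_x$ whose sites belong to $S$. Call $x$ *bad* for $\omega$ if any of the following occurs:

- (B1) $|A_x|>\Lambda$;
- (B2) $S$ contains the site of a channel outside $I_x\cup T_x$;
- (B3) $S$ contains the site of a core not used by $x$.

*Step 1: few players are bad.* If $c\in I_x$, then $c\notin T_x$, so $p(x,\omega)$ does not depend on $a_c$. Hence $\mathbb E|A_x|\le\mathbb E|S|/G$, and (B1) has probability at most $1/32$.

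If $c\notin I_x\cup T_x$, the point depends on neither $\rho_c$ nor $a_c$. Hence (B2) has probability at most $\mathbb E|S|/(\Lambda G)\le1/32$.

For (B3) we use a tournament count, as in Ben-David et al. (2017). Fix $x$ and a core $g$ that it does not use. The point $p(x,\omega)$ does not depend on the row $j$ chosen for $g$. It depends on the vector $z$ of $g$ only through the positions of the ones in $g$.

Condition on everything except $z_j$. This leaves $h$ equally likely points $p_1,\dots,p_h$, where $p_t$ has the $1$ of row $j$ in column $t$. Let $S_t$ be the corresponding sets of fixed coordinates. Let $b$ be the number of $t$ with $(j,t)\in S_t$.

For two such indices $t\neq t'$, the flats containing $p_t$ and $p_{t'}$ are distinct, and therefore disjoint. So they both fix a coordinate where $p_t$ and $p_{t'}$ differ. Consequently $(j,t')\in S_t$ or $(j,t)\in S_{t'}$. It follows that
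$$\sum_{t=1}^h|S_t\cap\text{row }j|\ge b+\binom b2\ge\frac{b^2}2 .$$
The conditional probability that the site of $g$ lies in $S$ is $b/h$. Now average over the conditioning, using Jensen's inequality and the independence of $j$ and $S$. This gives
$$\mathbb P(\text{site of }g\in S\mid x)\le\frac{\sqrt{2\,\mathbb E[\,|S\cap g|\mid x\,]}}{h}.$$
Sum over the at most $4K$ unused cores, apply the Cauchy–Schwarz inequality, and average over $x$. By (5.3), the probability of (B3) is at most
$$\frac{\sqrt{8K\,\mathbb E|S|}}h\le K\sqrt{\frac{2\Lambda}h}=\frac1{16}.$$

Thus $x$ is bad with probability at most $1/8$. Fix an $\omega$ for which the sets $B_0,B_1$ of bad players satisfy $\mu_0(B_0)+\mu_1(B_1)\le1/4$.

*Step 2: an unresolved pair is impossible.* By resistance, there are adjacent players $x,x'$, neither of them bad, that the lists $A_x,A_{x'}$ do not resolve. Write $p,p'$ for their points and $S,S'$ for their sets of fixed coordinates.

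A site at which both points differ from the background lies in an address core or a channel core. There the two points carry the same flag, because the players are adjacent and use the same $\omega$. Let $\Delta$ be the set of sites modified only in $p$, and let $\Delta'$ be the set modified only in $p'$.

We have $S\cap\Delta'=\emptyset$. Indeed, each site in $\Delta'$ is of one of three kinds.

- It belongs to a core not used by $x$. Then it is outside $S$ because (B3) fails.
- It belongs to a channel in $T_{x'}\setminus I_x$. Since $T_x\cap T_{x'}=\emptyset$, it is outside $S$ because (B2) fails.
- It belongs to a channel in $T_{x'}\cap I_x$. Then it is outside $S$ because $A_x\cap T_{x'}=\emptyset$.

Likewise $S'\cap\Delta=\emptyset$. So the point carrying the modifications of both $p$ and $p'$ lies in both of their flats. The two flats therefore coincide, and $S=S'$ avoids $\Delta$.

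The site of the identity core used by $x$ lies in $\Delta$. Restoring the background symbol at this site keeps $p$ in its flat. But the resulting point has no flag in either identity core, so it is not in $H$. This contradiction refutes (5.3). ∎

### 5.3. Proof of Theorem 2.1

Apply Propositions 5.1 and 5.2. Since $K\le\Lambda^c$, there is an absolute constant $c_1$ with $hd'\le5Kh^3\le\Lambda^{c_1}$. Given a large $d$, take $\Lambda=\lfloor d^{1/c_1}\rfloor$ and $\gamma=1/(2c_1)$. Put
$$F=H^h\times\Sigma^{d-hd'}\subseteq\Sigma^d,\qquad w=5Gh,\qquad J=\Lambda Gh/32 .$$
Then $J$ is an integer and $J\le h^3\le d$. Also $J/w=\Lambda/160\ge3\beta$ once $d_0$ is large enough.

We take a product in order to make the complement cheap to partition, a device also used by Ambainis et al. (2016). The expected width in Proposition 5.2(ii) is what lets the lower bound survive this step.

*Widths in the solvable case.* Products of the flats in Proposition 5.2(i) partition $F$, and they have width at most $4Gh$. Split the complement of $F$ according to the first of the $h$ components that lies outside $H$. Use the flats of $H$ in the earlier components and fix that component completely. These flats have width at most $4Gh+d'\le w$. So both $F$ and its complement have partitions into flats of width at most $w$.

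*Widths in the resistant case.* Take any partition of $F$ into flats. Fix the last $d-hd'$ coordinates arbitrarily, and draw the $h$ components independently from $\nu$. Given all components but one, the partition restricts to a partition of $H$ into flats. So the expected number of coordinates fixed in each component exceeds $\Lambda G/32$. Summing over the components shows that some flat has width at least $J$.

*The array.* Identify $\Sigma$ with $[m]$, and put
$$M=(3m)^{2d},\qquad n=mM,\qquad k=M^{w+1}.$$
Let $\theta$ be the periodic extension of the indicator of $F$ to $L_{d,n}$. It is computable in polynomial time. Since $\beta(w+1)\le J-1$, we have
$$n\le k,\qquad k^\beta\le M^{J-1}\le N/n .$$

In the solvable case, the two partitions contain at most $m^d$ flats in all. The periodic extension of each flat is a disjoint union of at most $M^w$ rectangles. Hence $k_{\rm all}(\theta)\le m^dM^w\le k$, which is (a).

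In the resistant case, let $R_1,\dots,R_p$ be disjoint rectangles whose union differs from $\{\theta=1\}$ at no more than $N/\sqrt n$ points. The lattice consists of $M^d$ translates of $[m]^d$, which we call *windows*. Since $N/\sqrt n\le M^d/2$, at least half of the windows contain no error.

In such a window $W$, the nonempty sets $R_i\cap W$ partition a copy of $F$. A rectangle in $W$ with exactly $j$ sides shorter than $m$ is a disjoint union of flats of width $j$. So some nonempty $R_i\cap W$ has at least $J$ short sides.

An interval meets at most two periods without containing them. Therefore a given $R_i$ can play this role in at most $\binom dJ2^JM^{d-J}\le3^dM^{d-J}$ windows. It follows that
$$p\ge\frac{M^J}{2\cdot3^d}>M^{J-1}\ge k^\beta,$$
which is (b). ∎

### 5.4. Proofs of Theorems 3.1 and 3.2

In both proofs we use the supposed estimator to decide the problem of Theorem 2.1 in randomized polynomial time. We may assume that $n$ is large, since there are only finitely many other instances.

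**Proof of Theorem 3.1.** Given $(\theta,k)$, simulate $y=\theta+Z$ and compute $\hat\theta=\hat\Pi y$. Declare case (a) if $\|\hat\theta-\theta\|^2\le t$, where $t=k^{d^\gamma+1/2}$.

In case (a), the expected squared error is at most $Ck^{d^\gamma}(\log N)^C$. Since $k\ge n$, this is at most $t/4$ for large $n$. The test is then correct with probability at least $3/4$.

In case (b), suppose that the test declares (a). Since $t\le k^\beta\le N/n\le N/(4\sqrt n)$, implication (2.1) gives $|\hat\Pi|>k^\beta$. On the event of Lemma 6.2(ii), we then have
$$\|\hat\theta-\theta\|^2=\|\hat\Pi\theta-\theta\|^2+\|\hat\Pi Z\|^2\ge c_d\frac{k^\beta}{n^2}\ge c_d\,k^{d^\gamma+1}>2t .$$
Here we used $k\geq n$ and $d^\gamma\ge3$. This is a contradiction, so the test errs with probability at most $1/7$. ∎

**Proof of Theorem 3.2.** Given $(\theta,k)$, take $s=\lceil k^{1/\varepsilon}\rceil$. Then $n\le k\le s^\varepsilon$ and $s\le k^\beta\le N$. Simulate $s$ observations of $\theta$, and declare case (a) if $\|\hat\theta-\theta\|^2\le N/(4\sqrt n)$.

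In case (a), the expected squared error is at most $Ns^{-\varepsilon}\le N/n$. So the test errs with probability at most $4/\sqrt n$. In case (b), the estimate is nonzero on at most $s\le k^\beta$ blocks. By (2.1), the test never errs. ∎

## 6. Auxiliary results

A family $\mathcal F$ of sets *shatters* $I$ if every subset of $I$ equals $T\cap I$ for some $T\in\mathcal F$. We use Pajor's (1985) form of the Sauer–Shelah lemma: a finite family $\mathcal F$ shatters at least $|\mathcal F|$ sets. The next lemma is an elementary relative of the full range lemma of Lovett et al. (2022).

**Lemma 6.1.** *Let $q=128(r+7)$, and let $\mathcal F$ contain at least a $2^{-r-6}$ fraction of the subsets of $[r]\times[q]$. Then $\mathcal F$ shatters a uniformly random transversal with probability at least $31/32$.*

**Proof.** Let $\delta$ be the probability that a random transversal is not shattered. Draw $q/4$ independent transversals. Independently of them, draw independent $\mathrm{Binomial}(q,1/2)$ variables $B_1,\dots,B_r$.

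Build a set $W\subseteq[r]\times[q]$ row by row. If $B_\ell\ge q/4$, let row $\ell$ be a uniform $B_\ell$-element set containing the points of the transversals in that row. Otherwise let it be a uniform $B_\ell$-element set. The rows are independent, and by symmetry each is uniform given its size. So $W$ is a uniform subset of $[r]\times[q]$.

Subsets of shattered sets are shattered. Pajor's lemma and Hoeffding's inequality therefore give
$$2^{-r-6}\le\mathbb P(W\text{ is shattered})\le(1-\delta)^{q/4}+re^{-q/8}.$$
The last term is at most $2^{-r-7}$. Hence $e^{-\delta q/4}\ge2^{-r-7}$, and so $\delta\le4(r+7)/q=1/32$. ∎

Describing each block separately bounds the number of partitions with $k$ blocks by $n^{O(dk)}$. This is too weak for Theorem 3.1, so we remove $d$ from the exponent of $n$.

**Lemma 6.2.** *(i) The number of partitions of $L_{d,n}$ into $k$ rectangles is at most $(e\,d^{d+1}n)^k$.*

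*(ii) There is $c_d>0$ such that, with probability at least $6/7$, every rectangular partition satisfies $\|\Pi Z\|^2\ge c_d|\Pi|/n^2$.*

**Proof.** (i) We encode a partition while scanning the lattice in lexicographic order. The first point of a block is its coordinatewise smallest point, which we call its *corner*. Let $u_1,\dots,u_d$ be the unit vectors.

Call a point $x$ *forced* if $x-u_i$ and $x-u_j$ lie in the same block for some $i\ne j$. In that case $x$ lies in this block too. A decoder can recognize this from the points already scanned, so we record nothing.

An unforced point differs from the corner of its block in at most one coordinate. So there are at most $dnk$ unforced points. For each of them we record whether it is a corner. After padding with zeros, this is a binary string of length $dnk$ with $k$ ones.

Now let $x$ be unforced and not a corner. Call a direction $i$ *eligible* if $x-u_i$ is in the lattice and the corner of its block differs from $x$ only in coordinate $i$. The decoder knows the eligible directions. The point $x$ belongs to the block of $x-u_i$ for exactly one of them. We record this direction only if more than one is eligible.

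When that happens, take an eligible direction $j$ that was not chosen. Then $x$ is the first point beyond the block of $x-u_j$ on the ray from its corner in direction $j$. Each block and direction determine at most one such point, so at most $dk$ directions are recorded.

The two records determine the partition. The number of possibilities is at most $\binom{dnk}{k}d^{dk}\le(e\,d^{d+1}n)^k$.

(ii) If $|\Pi|=k$, then $\|\Pi Z\|^2$ has the $\chi^2_k$ distribution. The Chernoff bound gives $\mathbb P(\chi_k^2\le\tau k)\le(e\tau)^{k/2}$ for $0<\tau<1$. Take $\tau=e^{-1}(8e\,d^{d+1}n)^{-2}$. By (i), the probability that some partition has $\|\Pi Z\|^2\le\tau|\Pi|$ is at most $\sum_{k\ge1}8^{-k}=1/7$. ∎
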